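# Distributed Continual Learning with CoCoA: Any Number of Rounds and Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continual linear regression when the features are split over a network and each task is learned with CoCoA. Hellkvist, Özçelikkale and Ahlén determined the expected generalization error for isotropic Gaussian features, provided that only one round per task is effective. We remove both the isotropy and the one-round restriction. For Gaussian features with task-dependent covariances and any number of rounds, we give a deterministic recursion for the error. It is accurate to the optimal order $1/n$, where $n$ is the number of samples per task, and it also covers sequential and delayed communication. For isotropic features we give an exact formula that contains the earlier theorem. These results show that extra rounds can turn convergence into exponential divergence, and that covariance shift can do so at any sample size. For isotropic features split equally over at least seven nodes, we prove that one round per task minimizes the long-run error under independent task variations.

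## I. Introduction

In continual learning, one model is trained on a sequence of tasks and must remain accurate on all of them, although old data are discarded. Linear regression is a standard model for analyzing this problem [2], [3]. In the distributed version considered here, each node holds some of the features and the matching unknowns. The nodes run CoCoA [4], which alternates local least-squares solves with rounds of communication.

The closest work is that of Hellkvist, Özçelikkale and Ahlén [1], which builds on their single-task study [5]. Their main theorem gives the expected generalization error for isotropic Gaussian features when either one round is used per task or every node is overparameterized. In the second case the algorithm converges after one round, so both cases concern a single update per task. They examine further rounds and correlated features by simulation, and leave correlation and other communication schemes as open directions. The obstacle is that later rounds reuse the data on which the current residual depends.

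Recent formulas for centralized continual regression cover ridge updates with commuting covariances [6]. For features with i.i.d. entries, they also cover ridge updates and early-stopped gradient descent [7], [8]. For one task and one round, CoCoA is an ensemble of regressions on feature subsets, whose limiting risk is studied in [9]–[11]. Celentano, Cheng, Pananjady and Verchand [12] give a state evolution for repeated saddle-point updates on one Gaussian matrix. They require strongly convex penalties, which excludes the pseudoinverse solves of CoCoA.

**The contributions of this paper are the following:**

- Theorem 1 gives the expected generalization error, up to $O(1/n)$, for any number of rounds and a general class of communication schemes. The covariances need not commute, and under- and overparameterized nodes may be mixed.
- Theorem 2 extends [1, Theorem 1] to every number of rounds, with no approximation error.
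- Corollaries 2 and 3 give sample sizes at which a common parameter is learned, including the sharp threshold for many rounds.
- Theorem 3 proves, in finite dimensions, that one round per task is optimal in the long run in a wide range of settings.

Our proof of Theorem 1 combines known tools. It uses a primal-dual form of the local solves, as in [12], and triangular response matrices like those used for gradient methods in [13]. The estimates come from Gaussian integration by parts and the Poincaré inequality [14].

Section II states the problem and Section III the results. Section IV evaluates the formulas, and Sections V and VI discuss them. The main proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. We write $\|w\|_\Sigma^2=w^\top\Sigma w$, and $A^+$ for the pseudoinverse. Empty products are identities.

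## II. Problem Statement

### A. Definition of a Task

Task $t\in\{1,\dots,T\}$ supplies $A_t\in\mathbb R^{n_t\times p}$ and
$$y_t=A_tw_t^*+z_t. \tag{1}$$
The coordinates are partitioned over $K$ nodes. Node $k$ owns $p_k$ of them, selected by $E_k\in\mathbb R^{p\times p_k}$. We put $A_{t,[k]}=A_tE_k$ and $w_{[k]}=E_k^\top w$.

**Assumption 1.** *The rows of $A_t$ are $\mathcal N(0,\Sigma_t)$ and $z_t\sim\mathcal N(0,\sigma_t^2I)$. All rows and noise vectors are independent.*

**Assumption 2.** *For some $\epsilon\in(0,1)$ and all $t,k$,*
$$\epsilon I\preceq E_k^\top\Sigma_tE_k\preceq\epsilon^{-1}I,\qquad p_k/n_t\le\epsilon^{-1},\qquad |p_k/n_t-1|\ge\epsilon .$$

Assumption 1 holds throughout. Assumption 2 places no restriction on correlation between nodes, and $\Sigma_t$ may be singular. Our exact results do not use it.

### B. Performance Metric

Let $\hat w_t$ be the estimate after $t\le T$ tasks, with $\hat w_0=0$. As in [1], the expected generalization error is the squared prediction error on fresh samples, averaged over all tasks:
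$$G_T(\hat w_t)=\frac1T\sum_{i=1}^T\Big(\mathbb E\|\hat w_t-w_i^*\|_{\Sigma_i}^2+\sigma_i^2\Big). \tag{2}$$

### C. Distributed Continual Learning with CoCoA

On task $t$, CoCoA starts from $w=\hat w_{t-1}$ and performs $T_c$ rounds of the simultaneous updates
$$w_{[k]}\leftarrow w_{[k]}+\tfrac1KA_{t,[k]}^+(y_t-A_tw),\qquad k=1,\dots,K. \tag{3}$$
This is Algorithm 1 of [1], whose shared auxiliary vector equals $A_tw$.

More generally, a *scheme* consists of $J$ local solves at nodes $k(1),\dots,k(J)$, a vector $\eta\in\mathbb R^J$, and a lower triangular matrix $\Gamma\in\mathbb R^{J\times J}$ with unit diagonal. With $\Omega_a=E_{k(a)}$ and $\Omega=[\Omega_1,\dots,\Omega_J]$, it computes
$$u_a=(A_t\Omega_a)^+\Big(\eta_a(y_t-A_t\hat w_{t-1})-\sum_{b<a}\Gamma_{ab}A_t\Omega_bu_b\Big),\qquad \hat w_t=\hat w_{t-1}+\Omega u, \tag{4}$$
where $u$ stacks $u_1,\dots,u_J$.

CoCoA has $J=KT_c$ and $\eta_a=1/K$. For $b<a$, it has $\Gamma_{ab}=1/K$ if solve $b$ belongs to an earlier round than solve $a$, and $\Gamma_{ab}=0$ otherwise. Sequential updating has $\eta_a=\Gamma_{ab}=1$ for $b\le a$. Fixed delays are modeled by setting entries below the diagonal to zero.

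## III. Generalization Error

### A. Preliminaries

Fix a task and drop its index. Put $\Sigma_{ab}=\Omega_a^\top\Sigma\Omega_b$. Let $(\delta_a,\lambda_a)=(1,0)$ if $p_{k(a)}<n$, and $(\delta_a,\lambda_a)=(0,1)$ otherwise. Define $\Delta=\operatorname{diag}(\delta_a)$ and $\Lambda=\operatorname{diag}(\lambda_aI_{p_{k(a)}})$.

Two linear maps connect $J\times J$ matrices $\Theta$ with block matrices $N$ that act on $u$:
$$\mathcal S(\Theta)_{ab}=\Theta_{ab}\Sigma_{ab},\qquad \mathcal T(N)_{ab}=\tfrac1n\operatorname{tr}(N_{ab}\Sigma_{ba}). \tag{5}$$

**Lemma 1.** *Under Assumption 2, exactly one lower triangular $V\in\mathbb R^{J\times J}$ with positive diagonal satisfies*
$$(\Delta+\Gamma\mathcal T(Q))V=I,\qquad Q=(\Lambda+\mathcal S(V\Gamma))^{-1}. \tag{6}$$
*For each $X\in\mathbb R^{J\times J}$, exactly one matrix $R=\mathcal R(X)$ satisfies*
$$R=V\big[X+\Gamma\,\mathcal T(Q\mathcal S(R)Q^\top)\,\Gamma^\top\big]V^\top. \tag{7}$$
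*The norms of $V$, $Q$ and the linear map $\mathcal R$ are bounded in terms of $\epsilon$, $K$ and the scheme.*

Proof: See Appendix B.

The diagonal entry $v_a=V_{aa}$ equals $1-p_{k(a)}/n$ if $\delta_a=1$. Otherwise it is the positive root of
$$\tfrac1n\operatorname{tr}\big[v\Sigma_{aa}(I+v\Sigma_{aa})^{-1}\big]=1. \tag{8}$$
The other entries of $V$, and all entries of $R$, follow by forward substitution. Each step divides by $1-\chi_{ab}>0$, where
$$\chi_{ab}=\tfrac{v_av_b}{n}\operatorname{tr}(Q_{aa}\Sigma_{ab}Q_{bb}\Sigma_{ba}). \tag{9}$$

The mean update is described by
$$L_a=\sum_b(V\eta)_b\,Q_{ab}\Omega_b^\top\Sigma,\qquad M=\sum_a\Omega_aL_a,\qquad D_a=\eta_aI-\sum_b\Gamma_{ab}\Omega_bL_b. \tag{10}$$
The fluctuation is described by a linear map of a symmetric matrix $C\in\mathbb R^{p\times p}$ and the noise level:
$$\mathcal K(C,\sigma^2)=\tfrac1n\,\Omega Q\,\mathcal S(\mathcal R(X))\,Q^\top\Omega^\top,\qquad X_{ab}=\operatorname{tr}(D_a^\top\Sigma D_bC)+\eta_a\eta_b\sigma^2. \tag{11}$$
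We write $M_t$ and $\mathcal K_t$ for these objects on task $t$, and set $P_t=I-M_t$.

### B. Generalization Error

The following is our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider any scheme (4), in particular CoCoA with any $T_c$. Starting from $\mu_0=0$ and $C_0=0$, put $\bar e_\tau=w_\tau^*-\mu_{\tau-1}$ and*
$$\mu_\tau=\mu_{\tau-1}+M_\tau\bar e_\tau,\qquad C_\tau=P_\tau C_{\tau-1}P_\tau^\top+\mathcal K_\tau(C_{\tau-1}+\bar e_\tau\bar e_\tau^\top,\sigma_\tau^2). \tag{12}$$
*Define*
$$\bar G=\frac1T\sum_{i=1}^T\Big(\|\mu_t-w_i^*\|_{\Sigma_i}^2+\operatorname{tr}(\Sigma_iC_t)+\sigma_i^2\Big). \tag{13}$$
*There are constants $c_0,n_0$, depending only on $\epsilon$, $K$, the scheme and $t$, such that for $n=\min_\tau n_\tau\ge n_0$,*
$$|G_T(\hat w_t)-\bar G|\le\frac{c_0}{n}\max_i\big(\|w_i^*\|^2+\sigma_i^2\big). \tag{14}$$
*Moreover, let $\Phi_\tau(C)=P_\tau CP_\tau^\top+\mathcal K_\tau(C,0)$ act on symmetric matrices with the nuclear norm. The dependence of $c_0,n_0$ on $t$ can be replaced by dependence on any $\Upsilon$ such that*
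$$\sum_{s=1}^\tau\big(\|P_\tau\cdots P_{s+1}\|+\|\Phi_\tau\circ\cdots\circ\Phi_{s+1}\|\big)\le\Upsilon\quad\text{for all }\tau\le t. \tag{15}$$

Proof: See Appendix C.

Thus the accuracy is uniform in the number of tasks whenever the products in (15) decay geometrically.

**Remark 1.** The order $1/n$ in (14) cannot be improved. Take $K=T=T_c=1$, $\Sigma=I$, $\sigma=1$ and $n=2p$. Ordinary least squares has error $1+p/(p-1)$, while $\bar G=2$.

**Remark 2.** For $T_c=1$, the matrix $V$ is diagonal. Put $\Psi_k=(\Sigma_{kk}+\lambda_kv_k^{-1}I)^{-1}$. Then
$$M=\frac1K\sum_kE_k\Psi_kE_k^\top\Sigma,\qquad E_k^\top\mathcal K(C,\sigma^2)E_l=\frac{X_{kl}}{n(1-\chi_{kl})}\Psi_k\Sigma_{kl}\Psi_l. \tag{16}$$
For one task this has the form of the ridgeless ensemble formula in [11].

The constant $c_0$ depends on $T_c$. Away from the global interpolation threshold, the prediction is nevertheless valid uniformly in $T_c$.

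**Corollary 1.** *Consider CoCoA in the setting of Theorem 1, with $\|w_i^*\|,\sigma_i\le1$. Suppose also that $\Sigma_\tau\succeq\epsilon I$ and $|p/n_\tau-1|\ge\epsilon$ for all $\tau$. Then $G_T(\hat w_t)$ and $\bar G$ have limits as $T_c\to\infty$. For fixed $\epsilon,K,t$,*
$$\sup_{1\le T_c\le\infty}|G_T(\hat w_t)-\bar G|\to0\qquad\text{as }n\to\infty .$$

Proof: See Appendix D.

**Example 1.** Covariance shift alone can cause divergence. Let $K=2$, $T_c=1$, $p_1=p_2=d\le n_t-2$, $\sigma_t=0$ and $w_t^*=w^*$. Take
$$\Sigma_t=\begin{pmatrix}1&2\\2&16\end{pmatrix}\otimes I_d\ \ (t\text{ odd}),\qquad \Sigma_t=\begin{pmatrix}16&2\\2&1\end{pmatrix}\otimes I_d\ \ (t\text{ even}).$$
Here the mean recursion given by (16) is exact, because $\mathbb E[A\mid A_{[k]}]=A_{[k]}\Sigma_{kk}^{-1}E_k^\top\Sigma$. It gives
$$P_1=\frac12\begin{pmatrix}1&-2\\-1/8&1\end{pmatrix}\otimes I_d,\qquad P_2=P_1^\top,\qquad \|P_1\|^2\ge\frac54 .$$
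Let $w^*$ be a unit top eigenvector of $P_1^\top P_1$. Since $\Sigma_t\succeq I/2$, Jensen's inequality gives $G_T(\hat w_t)\ge\frac12(5/4)^t$ for even $t$, however large $n_t$ is. A single node would recover $w^*$ from the first task once $n_1\ge p$.

### C. Special Case of Isotropic Features

From now on we consider CoCoA with $\Sigma_t=I$. Fix a task and put $d_k=\min(n,p_k)$ and $\bar d_k=\max(n,p_k)$. Let $\Pi_k$ be independent, uniformly distributed orthogonal projections of rank $d_k$ in $\mathbb R^n$. Define
$$S=\sum_k\Pi_k,\qquad Y=\frac1K\sum_{j=0}^{T_c-1}(I-S/K)^j, \tag{17}$$
and
$$\begin{aligned}
\theta_k&=\frac{\mathbb E\operatorname{tr}(\Pi_kY)}{p_k},\qquad \nu_k=\frac{\mathbb E\operatorname{tr}(\Pi_kY^2)}{\bar d_k-d_k-1},\\
c_{kl}&=\frac{\bar d_l\,\mathbb E\operatorname{tr}(\Pi_kY\Pi_lY)-1_{k=l}\,\mathbb E\big[\operatorname{tr}(\Pi_kY\Pi_kY)+(\operatorname{tr}\Pi_kY)^2\big]}{p_l(\bar d_k-d_k-1)} .
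\end{aligned}\tag{18}$$
These numbers depend only on $T_c$ and the dimensions. They are polynomial moments of Haar orthogonal matrices, so the Weingarten formula [15] evaluates them as finite sums.

**Theorem 2.** *Let $\Sigma_\tau=I$ and $|n_\tau-p_k|\ge2$ for all $\tau,k$, and let $T_c\ge1$ be arbitrary. Start from $\mu_0=0$ and $s_{0,k}=0$. Using the coefficients (18) of task $\tau$, put*
$$\begin{aligned}
\mu_{\tau,[k]}&=(1-\theta_k)\mu_{\tau-1,[k]}+\theta_kw^*_{\tau,[k]},\\
s_{\tau,k}&=(1-\theta_k)^2s_{\tau-1,k}+\nu_k\sigma_\tau^2+\sum_l(c_{kl}-1_{k=l}\theta_k^2)\big(s_{\tau-1,l}+\|w^*_{\tau,[l]}-\mu_{\tau-1,[l]}\|^2\big).
\end{aligned}\tag{19}$$
*Then, exactly,*
$$G_T(\hat w_t)=\sum_ks_{t,k}+\frac1T\sum_{i=1}^T\big(\|\mu_t-w_i^*\|^2+\sigma_i^2\big). \tag{20}$$

Proof: See Appendix E.

**Remark 3.** In both cases of [1, Theorem 1], we have $Y=I/K$. Put $r_k=d_k/p_k$ and $\gamma_k=d_k/(\bar d_k-d_k-1)$. Then (18) gives $\theta_k=r_k/K$, $c_{kk}=r_k/K^2$, and $c_{kl}=\nu_k=\gamma_k/K^2$ for $l\ne k$. These are the coefficients of that theorem. The condition $|n_\tau-p_k|\ge2$ is the one under which they are finite.

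**Corollary 2.** *In the setting of Theorem 2, let $w_\tau^*=w^*$, $\sigma_\tau=0$ and $n_\tau\ge2p_{\max}+3$, where $p_{\max}=\max_kp_k$. For every $T_c$,*
$$G_T(\hat w_t)\le\|w^*\|^2\prod_{\tau=1}^t\Big(1-\frac{n_\tau-2p_{\max}-2}{K(n_\tau-p_{\max}-1)}\Big).$$

Proof: By (19), one task multiplies the mean squared error by at most $\max_l(1-2\theta_l+\sum_kc_{kl})$. Since $YSY\preceq Y$, (18) gives $\sum_kc_{kl}\le n\theta_l/(n-p_{\max}-1)$. Since $Y\succeq I/K$, we have $\theta_l\ge1/K$. $\square$

### D. Special Case of Equal Dimensions

Let $K\ge2$, $n_t=n$ and $p_k=d\le n-2$. Put
$$\alpha=d/n,\qquad\beta=1/K,\qquad\omega=(1-\alpha)(1-\beta).$$
Write $\theta=\theta_k$, $c=\sum_kc_{kl}$, $\nu=\sum_k\nu_k$ and $h=1-2\theta+c$. Then $s_t=\sum_ks_{t,k}$ obeys
$$s_t=hs_{t-1}+(c-\theta^2)\|w_t^*-\mu_{t-1}\|^2+\nu\sigma_t^2. \tag{21}$$
For noiseless tasks with a common parameter $w^*$, this gives $G_T(\hat w_t)=h^t\|w^*\|^2$.

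**Corollary 3.** *Fix $K$ and $T_c=m$, and let $n\to\infty$ with $d/n\to\alpha\in(0,1)$. Put $\vartheta_0=0$ and, for $j\ge1$,*
$$\vartheta_j=\beta+\beta\omega\sum_{i=0}^{j-2}\sum_{l=0}^{\lfloor i/2\rfloor}\frac{i!\,(\alpha\beta\omega)^l(\omega+\alpha\beta)^{i-2l}}{l!\,(l+1)!\,(i-2l)!}. \tag{22}$$
*Then*
$$\theta\to\vartheta_m,\qquad h\to h_m=1-\frac{\vartheta_{2m}-\alpha\vartheta_m(2-\vartheta_m)}{1-\alpha},\qquad \nu\to\frac{\alpha}{1-\alpha}\sum_{j=0}^{m-1}(\vartheta_{m+j}-\vartheta_j). \tag{23}$$
*As $m\to\infty$, $h_m\to0$ if $\alpha\le\beta$, and otherwise*
$$h_m\to1-\frac{\beta(1+\beta-2\alpha)}{\alpha(1-\alpha)}. \tag{24}$$

Proof: See Appendix F.

With many rounds, the boundary between convergence and divergence is therefore $\alpha=(K+1)/(2K)$. With one round it is $\alpha=(2K-1)/(3K-2)$, which is larger for every $K\ge3$. Between these values, one round per task learns $w^*$, while sufficiently many rounds diverge exponentially. Letting $K$ grow shows that the factor $2$ in Corollary 2 cannot be reduced.

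### E. Task Similarity and the Best Number of Rounds

**Task Model 1.** Let $\sigma_t=\sigma$ and $w_t^*=\bar w+\zeta_t$. The $\zeta_t$ are centered, mutually independent, and independent of the features and noise. They satisfy $\mathbb E\|\zeta_t\|^2=\varsigma^2$, and $\sigma^2+\varsigma^2>0$.

This includes the task model of [1], conditionally on its shared component. Let $G_\infty(T_c)$ be the limit of $G_T(\hat w_T)$ as $T\to\infty$, after averaging over the $\zeta_t$.

**Theorem 3.** *In the setting of Section III-D and under Task Model 1,*
$$G_\infty(T_c)=\sigma^2+\frac{\nu\sigma^2+2\theta\varsigma^2}{2\theta-c}\quad\text{if }c<2\theta, \tag{25}$$
*and $G_\infty(T_c)=\infty$ otherwise. If $K\ge7$ or $n\ge7d$, then $G_\infty(T_c)\ge G_\infty(1)$ for every $T_c\ge2$. The inequality is strict whenever $G_\infty(1)<\infty$.*

Proof: See Appendix G.

The result holds for every noise level and degree of task similarity allowed by Task Model 1. For $d\ge n+2$, the estimate does not depend on $T_c$, so one round is optimal there too. Theorem 3 proves a long-run form of the early-stopping effect simulated in [1, Section IV-D]. A related effect for centralized gradient descent appears in [8].

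## IV. Numerical Results

The following values are evaluations of Corollary 3, not simulations. For $K=4$ and $\alpha=2/3$, the third round makes the algorithm unstable:

| $T_c=m$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\vartheta_m$ | 0.2500 | 0.3125 | 0.3385 | 0.3520 | 0.3750 |
| $h_m$ | 0.9375 | 0.9987 | 1.0312 | 1.0508 | 1.0938 |

For $K=8$, $\alpha=1/4$ and $\sigma=0$, the ratio $G_\infty/\varsigma^2$ is $1.26$ with one round and $1.47$ with two. It tends to $2.40$ with many rounds.

For $K=2$ and $\alpha=3/4$, we have $h_1=1$ and $h_2=125/128$. By Remark 3, the finite-dimensional $h$ for one round exceeds $1$. For large $n$, one round therefore diverges while two rounds are stable. Hence the dimension condition in Theorem 3 cannot simply be dropped.

## V. Discussions

Our results assume Gaussian features and exact local solves. The rate $1/n$ is proved for a fixed scheme, whereas Corollary 1 is uniform in $T_c$ but gives no rate. Theorem 3 compares round counts that are the same for all tasks. It leaves open the cases $3\le K\le6$ with $n<7d$.

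## VI. Conclusions

We have extended the generalization analysis of [1] to any number of rounds, to correlated and changing Gaussian features, and to other communication schemes. The formulas identify two causes of divergence that are absent from the isotropic one-round setting: solving each task more accurately, and changing the covariance between tasks.

## Appendix

### A. Preliminaries

In Appendices A–D and H, constants in $O(\cdot)$ depend only on $\epsilon$, $K$ and the scheme, unless stated otherwise. Assumption 2 gives $\|\Sigma\|\le K/\epsilon$ and $p=O(n)$. Thus $\mathcal S$ and $\mathcal T$ are bounded for the spectral norm. By Lemma 1, $\mathcal K$ is bounded for the nuclear norm.

Call a random variable *tame* if each fixed moment is $O(1)$ for sufficiently large $n$. We use only finitely many moments.

A standard Gaussian $d\times\bar d$ matrix $\mathsf G$, with $2\le d\le\bar d$, satisfies [16, Proposition A.3]
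$$\mathbb P(\|\mathsf G^+\|\ge x)\le\Big(\frac{\mathrm e\sqrt{\bar d}}{(\bar d-d+1)x}\Big)^{\bar d-d+1}.$$
The case $d=1$ reduces to inverse chi-square moments. Hence $\sqrt n\|A_{[k]}^+\|$ is tame. So is $\|A\|/\sqrt n$, by the usual Gaussian norm bound.

The next lemma is the main step toward Theorem 1.

**Lemma 2.** *Let Assumption 2 hold. Run (4) on one task from a deterministic starting point $w$. Put $e=w^*-w$ and $\tilde u_a=u_a-L_ae$. For sufficiently large $n$,*
$$\|\mathbb E\tilde u\|=O\Big(\frac{\|e\|+\sigma}{n}\Big),\qquad \big\|\Omega\,\mathbb E[\tilde u\tilde u^\top]\Omega^\top-\mathcal K(ee^\top,\sigma^2)\big\|_*=O\Big(\frac{\|e\|^2+\sigma^2}{n}\Big).$$

Proof: See Appendix H.

### B. Proof of Lemma 1

For lower triangular $V$ with positive diagonal, put
$$Q(V)=(\Lambda+\mathcal S(V\Gamma))^{-1},\qquad \mathcal F(V)=(\Delta+\Gamma\mathcal T(Q(V)))V.$$
The matrix $Q(V)$ is block lower triangular, with $Q_{aa}=(\lambda_aI+v_a\Sigma_{aa})^{-1}$.

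If $\delta_a=1$, then $\mathcal F_{aa}=v_a+p_{k(a)}/n$. Otherwise $\mathcal F_{aa}$ is the left side of (8), which increases from $0$ to $p_{k(a)}/n>1$. In both cases $\mathcal F_{aa}=1$ has a unique positive root. Assumption 2 places it in $[\epsilon^2,\epsilon^{-2}]$.

Put $\Xi_a=v_a\Sigma^{1/2}\Omega_aQ_{aa}\Omega_a^\top\Sigma^{1/2}\succeq0$, so that $\chi_{ab}=\frac1n\operatorname{tr}(\Xi_a\Xi_b)$. If $\delta_a=1$, then $\Xi_a$ is a projection of rank at most $(1-\epsilon)n$. Otherwise $\operatorname{tr}\Xi_a=n$ and $\|\Xi_a\|\le(1+\epsilon^3)^{-1}$. By Cauchy–Schwarz,
$$0\le\chi_{ab}\le\sqrt{\chi_{aa}\chi_{bb}}\le(1+\epsilon^3)^{-1}. \tag{26}$$

Let $a>b$. By triangularity, $\mathcal F_{ab}$ depends only on the principal submatrix of $V$ indexed by $b,\dots,a$. Within these indices, $V_{ab}$ affects only the corner block $Q_{ab}$, through the term $-V_{ab}Q_{aa}\Sigma_{ab}Q_{bb}$. Also, $\delta_a+\mathcal T(Q)_{aa}=1/v_a$. Therefore
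$$\mathcal F_{ab}(V)=\frac{1-\chi_{ab}}{v_a}V_{ab}+\big(\text{a function of the }V_{a'b'}\text{ with }a'-b'<a-b\big). \tag{27}$$
Induction on $a-b$ gives existence, uniqueness and the bounds for $V$ and $Q$.

Entry $(a,b)$ of the right side of (7) involves only the $R_{a'b'}$ with $a'\le a$ and $b'\le b$. All coefficients are bounded, and that of $R_{ab}$ is $\chi_{ab}$. Induction on $a+b$, together with (26), completes the proof. $\square$

### C. Proof of Theorem 1

By homogeneity, assume $\max_i(\|w_i^*\|^2+\sigma_i^2)=1$. Since $P_\tau$ and $\Phi_\tau$ are bounded, (15) always holds with some $\Upsilon$ depending only on $t$, $\epsilon$, $K$ and the scheme. It thus suffices to prove (14) with constants that may depend on $\Upsilon$.

Unrolling (12) gives $\|\mu_\tau\|=O(1)$ and $\|C_\tau\|_*=O(1)$. Put
$$\tilde w_\tau=\hat w_\tau-\mu_\tau,\qquad \hat C_\tau=\mathbb E[\tilde w_\tau\tilde w_\tau^\top],\qquad \kappa=1+\max_{\tau\le t}\operatorname{tr}\hat C_\tau .$$
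Apply Lemma 2 conditionally on the past, with $e=\bar e_\tau-\tilde w_{\tau-1}$. We have
$$\tilde w_\tau=P_\tau\tilde w_{\tau-1}+\Omega\tilde u .$$
In particular, $\kappa<\infty$ by induction.

The first bound of Lemma 2 shows that $\|\mathbb E\tilde u\|$ and $\|\mathbb E[\tilde u\tilde w_{\tau-1}^\top]\|_*$ are $O(\kappa/n)$. By (15), $\|\mathbb E\tilde w_\tau\|=O(\kappa/n)$. Consequently, in nuclear norm,
$$\mathbb E[ee^\top]=\hat C_{\tau-1}+\bar e_\tau\bar e_\tau^\top+O(\kappa/n).$$
The second bound of Lemma 2 and the linearity of $\mathcal K_\tau$ now give
$$\hat C_\tau-C_\tau=\Phi_\tau(\hat C_{\tau-1}-C_{\tau-1})+O(\kappa/n).$$
By (15), $\|\hat C_\tau-C_\tau\|_*=O(\kappa/n)$ for all $\tau\le t$. Thus $\kappa\le O(1)+O(\kappa/n)$, and $\kappa=O(1)$ for $n\ge n_0$.

Finally,
$$\mathbb E\|\hat w_t-w_i^*\|_{\Sigma_i}^2=\|\mu_t-w_i^*\|_{\Sigma_i}^2+2(\mu_t-w_i^*)^\top\Sigma_i\,\mathbb E\tilde w_t+\operatorname{tr}(\Sigma_i\hat C_t).$$
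Averaging over $i$ gives (14). $\square$

### D. Proof of Corollary 1

Fix a task. Put $\Pi_k=A_{[k]}A_{[k]}^+$ and define $S,Y$ by (17). Each round (3) multiplies the residual by $I-S/K$. Hence
$$\hat w_t=\hat w_{t-1}+B(y-A\hat w_{t-1}),\qquad B_k:=E_k^\top B=A_{[k]}^+Y. \tag{28}$$

The matrices $S$ and $AA^\top$ have the same range, and $S\succeq AA^\top/\|A\|^2$. So the nonzero eigenvalues of $S$ are at least $s=(\|A\|\|A^+\|)^{-2}$. The added assumptions make $1/s$ tame.

Every $A_{[k]}^+$ vanishes on $\ker S$. For $T_c=m$, the matrix $Y$ acts on an eigenvalue $x\ge s$ of $S$ as $q_m(x)=(1-(1-x/K)^m)/x$. For $m\le m'\le\infty$,
$$0\le q_m(x)\le1/s,\qquad |q_m(x)-q_{m'}(x)|\le K/(ms^2).$$
Thus $\sqrt n\|B^{(m)}\|$ and $m\sqrt n\|B^{(m)}-B^{(m')}\|$ are tame, uniformly in $m\le m'$. Write $G(m)$ for the true error with $m$ rounds. Iterating (28) over $t$ tasks gives
$$|G(m)-G(m')|\le c_1/m, \tag{29}$$
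where $c_1$ depends only on $\epsilon,K,t$.

To transfer this bound to $\bar G$, enlarge the problem by an integer factor $r$. Replace $n_\tau,\Sigma_\tau,E_k,w_i^*$ by $rn_\tau$, $\Sigma_\tau\otimes I_r$, $E_k\otimes I_r$ and $w_i^*\otimes\iota$, where $\iota$ is a unit vector. The assumptions and $V$ are unchanged. The solution of (12) becomes $(\mu_\tau\otimes\iota,\ C_\tau\otimes I_r/r)$, so $\bar G$ is unchanged.

Letting $r\to\infty$ in Theorem 1 shows that $\bar G$ satisfies (29) for finite $m'$. It therefore has a limit as $m'\to\infty$. For fixed $m$ and large $n$, the supremum in the corollary is at most $2c_1/m+O_m(1/n)$. Let $n\to\infty$ and then $m\to\infty$. $\square$

### E. Proof of Theorem 2

We use (28). Replacing each $A_{[l]}$ by $A_{[l]}O_l$, with $O_l$ orthogonal, preserves the law of $A$. It maps $B_kA_{[l]}$ to $O_k^\top B_kA_{[l]}O_l$. Hence, for deterministic $e$,
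$$\mathbb E[B_kAe]=\frac{\mathbb E\operatorname{tr}(B_kA_{[k]})}{p_k}e_{[k]},\qquad \mathbb E\|B_kAe\|^2=\sum_l\frac{\mathbb E\|B_kA_{[l]}\|_F^2}{p_l}\|e_{[l]}\|^2 .$$
The first coefficient is $\theta_k$, because $\operatorname{tr}(B_kA_{[k]})=\operatorname{tr}(\Pi_kY)$.

Write $A_{[k]}A_{[k]}^\top=U_kW_kU_k^\top$, where $U_k$ has $d_k$ orthonormal columns. For $p_k<n$ use the polar decomposition, and for $p_k>n$ take $U_k=I$. Then $\Pi_k=U_kU_k^\top$. The $W_k$ are independent Wishart matrices with $\bar d_k$ degrees of freedom, and they are independent of all the $U_l$. We have
$$\|B_k\|_F^2=\operatorname{tr}(U_kW_k^{-1}U_k^\top Y^2),\qquad \|B_kA_{[l]}\|_F^2=\operatorname{tr}(U_kW_k^{-1}U_k^\top YU_lW_lU_l^\top Y).$$
The identities $\mathbb EW_l=\bar d_lI$ and $\mathbb EW_k^{-1}=I/(\bar d_k-d_k-1)$ give $\mathbb E\|B_k\|_F^2=\nu_k$. They also give $\mathbb E\|B_kA_{[l]}\|_F^2=p_lc_{kl}$ for $l\ne k$.

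For $l=k$, we need the following identity. If $W$ is a $d\times d$ Wishart matrix with $\bar d\ge d+2$ degrees of freedom and $N$ is symmetric, then
$$\mathbb E\operatorname{tr}(W^{-1}NWN)=\frac{(\bar d-1)\operatorname{tr}(N^2)-(\operatorname{tr}N)^2}{\bar d-d-1}. \tag{30}$$
The expectation is finite because $\operatorname{tr}W^{-1}$ is integrable and $\operatorname{tr}W$ is independent of $W/\operatorname{tr}W$.

By rotation invariance, take $N$ diagonal. The left side of (30) is then $\sum_{i,j}N_{ii}N_{jj}\,\mathbb E[(W^{-1})_{ij}W_{ij}]$. Regressing one Gaussian column on the others shows that $(W^{-1})_{ii}W_{ii}$ has the law of $1+\chi^2_{d-1}/\chi^2_{\bar d-d+1}$, with independent chi-squares. Its mean is $1+(d-1)/(\bar d-d-1)$. Since $\sum_j(W^{-1})_{ij}W_{ij}=1$, exchangeability makes each off-diagonal mean equal to $-1/(\bar d-d-1)$. This proves (30).

Applying (30) conditionally, with $N=U_k^\top YU_k$, gives $\mathbb E\|B_kA_{[k]}\|_F^2=p_kc_{kk}$.

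Now condition on the past and put $e=w_\tau^*-\hat w_{\tau-1}$. The block $\hat w_{\tau,[k]}$ has conditional mean $\hat w_{\tau-1,[k]}+\theta_ke_{[k]}$. Its conditional covariance has trace
$$\sum_l(c_{kl}-1_{k=l}\theta_k^2)\|e_{[l]}\|^2+\nu_k\sigma_\tau^2 .$$
By the law of total variance, $\mu_\tau=\mathbb E\hat w_\tau$ and $s_{\tau,k}=\operatorname{tr}\operatorname{Cov}(\hat w_{\tau,[k]})$ satisfy (19). Equation (20) follows. $\square$

### F. Proof of Corollary 3

For a function $f$, put $\langle f\rangle=\frac1p\mathbb E\sum_xf(x)$, where $x$ ranges over the nonzero eigenvalues of $S/K$, with multiplicity. Let $\phi_j(x)=1-(1-x)^j$. With $T_c=m$, we have $SY=\phi_m(S/K)$, $\theta=\langle\phi_m\rangle$ and $pc=\mathbb E\|BA\|_F^2$.

Summing the identities of Appendix E gives
$$(n-d-1)\,\mathbb E\|BA\|_F^2=n\,\mathbb E\operatorname{tr}(S^2Y^2)-\sum_k\mathbb E\big[\operatorname{tr}(\Pi_kY\Pi_kY)+(\operatorname{tr}\Pi_kY)^2\big]. \tag{31}$$
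This holds with $B_k=A_{[k]}^+Y$ for any polynomial $Y$ in $S$.

We use two standard facts [15], [17]. First, independent uniform projections are asymptotically free, so normalized traces of polynomials in them converge in probability to constants. Second, the limiting spectral law of $S/K$ is the rescaled free binomial law. It has mass $(1-\alpha/\beta)_+$ at $0$, possibly an atom at $1$, and density
$$\frac{\sqrt{\big(4\alpha\beta\omega-(1-x-\omega-\alpha\beta)^2\big)_+}}{2\pi\beta\,x(1-x)}.$$

Multiply this law by $x(1-x)\beta/\alpha$, where $\beta/\alpha=\lim n/p$. The result has total mass $\beta\omega$. After normalization, $1-x$ is semicircular under it, with mean $\omega+\alpha\beta$ and variance $\alpha\beta\omega$. The inner sum in (22) is the $i$th moment of that semicircle law. Since $\langle x\rangle=\beta$ and
$$\phi_j=x+x(1-x)\sum_{i=0}^{j-2}(1-x)^i,$$
we obtain $\langle\phi_j\rangle\to\vartheta_j$.

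By symmetry, the bounded variable $\frac1d\operatorname{tr}(\Pi_kY)$ converges to $\vartheta_m$. Also, $\operatorname{tr}(\Pi_kY\Pi_kY)=O(n)$ and $\phi_m^2=2\phi_m-\phi_{2m}$. Hence (31) gives
$$c\to\frac{2\vartheta_m-\vartheta_{2m}-\alpha\vartheta_m^2}{1-\alpha},$$
which yields $h_m$. The limit of $\nu$ follows from
$$\nu=\frac{d}{n-d-1}\langle\phi_m^2/x\rangle,\qquad \phi_m^2/x=\sum_{j=0}^{m-1}(\phi_{m+j}-\phi_j).$$
Finally, $\vartheta_m\uparrow\min(1,\beta/\alpha)$ by monotone convergence, which gives the limits of $h_m$. $\square$

### G. Proof of Theorem 3

We have $0<\theta\le1$ and $\mu_t=(1-\theta)\mu_{t-1}+\theta w_t^*$. By independence of the $\zeta_t$, both $\mathbb E\|w_T^*-\mu_{T-1}\|^2$ and $\frac1T\sum_i\mathbb E\|\mu_T-w_i^*\|^2$ tend to $2\varsigma^2/(2-\theta)$. If $h<1$, substitution in (20) and (21) gives (25). If $h\ge1$, then $c-\theta^2>0$. The input to (21) then has a positive limit, so the error diverges.

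Let $m=T_c\ge2$, and mark one-round quantities by a superscript $(1)$. In particular, $\theta^{(1)}=\beta$. Dividing the numerator and denominator in (25) by $\theta$, we see that it suffices to prove
$$\nu/\theta\ge\nu^{(1)}/\beta,\qquad c/\theta>c^{(1)}/\beta. \tag{32}$$
The first inequality follows from $SY^2\succeq\beta SY$, which is an equality for one round.

For the second, put $\ell=\min(\alpha,\beta)\le1/7$, $r=\max(\alpha,\beta)$ and $\alpha'=(d+1)/n<1$. We use the notation of Appendix F. Since $\operatorname{rank}S=\min(n,p)$ and $\mathbb E\operatorname{tr}(\Pi_k\Pi_l)=d^2/n$ for $k\ne l$, the following identities are exact:
$$\langle1\rangle=\beta/r,\qquad\langle x\rangle=\beta,\qquad\langle x(1-x)\rangle=\beta\omega .$$

Put $g=\phi_m-x=(1-x)\phi_{m-1}$. Then $\theta=\beta+\langle g\rangle$ and $\langle g\rangle\ge\beta\omega>0$. Both $x$ and $\phi_{m-1}$ increase on $[0,1]$. Chebyshev's integral inequality for the measure $f\mapsto\langle(1-x)f\rangle$ gives
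$$\langle xg\rangle\ge\frac{\langle x(1-x)\rangle}{\langle1-x\rangle}\langle g\rangle=r(1-\ell)\langle g\rangle. \tag{33}$$

Let $\tilde B=B-B^{(1)}$. The matrix $\tilde BA$ has rank at most $\min(n,p)$ and expected trace $p\langle g\rangle$. By Cauchy–Schwarz,
$$\tfrac1p\mathbb E\|\tilde BA\|_F^2\ge\tfrac r\beta\langle g\rangle^2\ge r\omega\langle g\rangle. \tag{34}$$

Expand the quadratic form (31) around $Y=\beta I$ and divide by $np$:
$$(1-\alpha')c=(1-\alpha')c^{(1)}+2\langle xg\rangle-2\alpha'\beta\langle g\rangle+\tfrac{1-\alpha'}p\mathbb E\|\tilde BA\|_F^2 .$$
Remark 3 gives $(1-\alpha')c^{(1)}/\beta=\beta(1-\alpha')+(1-\beta)\alpha$. Combining this with (33) and (34),
$$(1-\alpha')\Big(c-\frac{\theta c^{(1)}}\beta\Big)\ge\langle g\rangle\Big[2r(1-\ell)+(1-\alpha')r\omega-r-\ell-\frac\beta n\Big].$$

Now $\beta/n\le r\ell$. Since $\alpha'\le2r$, we also have $(1-\alpha')\omega\ge(1-\ell)(1-3r)_+$. The bracket is therefore at least $r\psi(r)$, where
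$$\psi(r)=1-3\ell-\ell/r+(1-\ell)(1-3r)_+ .$$
For $r\ge1/3$, we have $\psi(r)\ge1-6\ell>0$. On $[\ell,1/3]$, the function $\psi$ is concave and $\psi(\ell)=1-7\ell+3\ell^2>0$. Thus $\psi>0$ on $[\ell,1]$, which proves (32). $\square$

### H. Proof of Lemma 2

By homogeneity, assume $\|e\|^2+\sigma^2=1$. Let $Z\in\mathbb R^{n\times(p+1)}$ have independent $\mathcal N(0,1/n)$ entries, and put
$$F_a=\begin{pmatrix}\Sigma^{1/2}\Omega_a\\0\end{pmatrix},\qquad x_0=\begin{pmatrix}\Sigma^{1/2}e\\\sigma\end{pmatrix}.$$
We may take $A\Omega_a=\sqrt nZF_a$ and $y-Aw=\sqrt nZx_0$. Note that $F_a^\top F_b=\Sigma_{ab}$.

*1) A linear system.* Consider the following equations for $u_a$ and auxiliary vectors $\rho_a\in\mathbb R^n$:
$$\lambda_au_a=f_a+F_a^\top Z^\top\rho_a,\qquad \delta_a\rho_a=g_a+Zx_a,\qquad x_a:=\eta_ax_0-\sum_b\Gamma_{ab}F_bu_b. \tag{35}$$
For $f=g=0$, they are the normal equations when $\delta_a=1$ and the minimum-norm conditions when $\delta_a=0$. They then reproduce (4). In steps 1–3 we allow arbitrary deterministic $f,g,x_0$ of norm $O(1)$. All estimates are uniform over these choices.

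Write (35) as $\mathcal L(u,\rho)=(f,\ g+\eta\otimes Zx_0)$. The matrix $\mathcal L$ is affine in $Z$ and block lower triangular in the index $a$. With $Z_a=ZF_a$, the inverse of its $a$th diagonal block is
$$\begin{pmatrix}(Z_a^\top Z_a)^{-1}&Z_a^+\\-(Z_a^+)^\top&I-Z_aZ_a^+\end{pmatrix}\ \text{ if }\delta_a=1,\qquad \begin{pmatrix}I-Z_a^+Z_a&Z_a^+\\-(Z_a^+)^\top&(Z_aZ_a^\top)^{-1}\end{pmatrix}\ \text{ if }\delta_a=0. \tag{36}$$
Thus $H=\mathcal L^{-1}$ has norm bounded by a polynomial in $\|Z\|$ and the $\|Z_a^+\|$. It follows that $\|H\|$, $\|u\|$, $\|\rho\|$ and $\|x_a\|$ are tame.

Denote the four parts of $H$ by $H^{uu},H^{u\rho},H^{\rho u},H^{\rho\rho}$, and put
$$\hat V_{ab}=\tfrac1n\operatorname{tr}H^{\rho\rho}_{ab},\qquad\bar V=\mathbb E\hat V,\qquad\bar Q=\mathbb EH^{uu}.$$

*2) Concentration and integration by parts.* The entries of $H$ are smooth except where some $Z_a$ loses rank. That set is algebraic of codimension at least two, so almost every coordinate line avoids it. The derivatives below have the required moments. Gaussian integration by parts and the Poincaré inequality therefore apply.

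Let $N$ be deterministic with $\|N\|=O(1)$. Since $dH=-H(d\mathcal L)H$ and $H$ has size $O(n)$, the gradient of $\frac1n\operatorname{tr}(NH)$ has norm $O(n^{-1/2}\|H\|^2)$. The Poincaré inequality $\operatorname{Var}\varphi\le\frac1n\mathbb E\|\nabla\varphi\|^2$ gives
$$\operatorname{Var}\big(\tfrac1n\operatorname{tr}(NH)\big)=O(n^{-2}). \tag{37}$$

Write $\partial_{ij}=\partial/\partial Z_{ij}$, and let $\iota_j$ denote a coordinate vector. Differentiating (35) gives
$$\partial_{ij}(u,\rho)=H\big((F_b^\top\iota_j\,\rho_{b,i})_b,\ (\iota_i\,x_{b,j})_b\big).$$
Let $\xi=\xi_0+Nu\in\mathbb R^{p+1}$, with deterministic $\xi_0,N$ of norm $O(1)$. Then
$$\begin{aligned}
\frac1n\sum_i\partial_{ij}\rho_{a,i}&=\sum_b\Big[\hat V_{ab}x_b+\tfrac1nF_b(H^{\rho u}_{ab})^\top\rho_b\Big]_j,\\
\frac1n\sum_j\partial_{ij}\xi_j&=\sum_b\Big[\tfrac1n\operatorname{tr}(NH^{uu}_{\cdot b}F_b^\top)\rho_b+\tfrac1n(NH^{u\rho}_{\cdot b})^\top x_b\Big]_i,
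\end{aligned}$$
where $\cdot b$ denotes a block column.

In each bracket, the second vector has norm at most $1/n$ times a tame variable. By (37) and Cauchy–Schwarz, replacing each normalized trace by its mean costs $O(1/n)$ in the expectations below. Put $\pi_b=\frac1n\operatorname{tr}(N\bar Q_{\cdot b}F_b^\top)$. The identity $\mathbb E[Z_{ij}\varphi]=\frac1n\mathbb E\,\partial_{ij}\varphi$ then yields
$$\mathbb E[\rho_a^\top Z\xi]=\sum_b\bar V_{ab}\,\mathbb E[x_b^\top\xi]+\sum_b\pi_b\,\mathbb E[\rho_a^\top\rho_b]+O(1/n), \tag{38}$$
$$\mathbb E[Z\xi]=\sum_b\pi_b\,\mathbb E\rho_b+O(1/n). \tag{39}$$
The error in (39) is in Euclidean norm. For $\xi=x_a$, we have $\pi_b=-(\Gamma\mathcal T(\bar Q))_{ab}$.

*3) Identification of $\bar V$ and $\bar Q$.* First take $x_0=0$ and $g=0$, so that $\mathbb Eu=\bar Qf$. Use (38) with deterministic $\xi$ in the first equation of (35). Since $f$ is arbitrary,
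$$(\Lambda+\mathcal S(\bar V\Gamma))\bar Q=I+O(1/n)$$
in spectral norm. As $\bar Q$ is bounded, $Q(\bar V)=\bar Q+O(1/n)$ for large $n$.

Next take $x_0=0$ and $f=0$, and use (39) in the second equation of (35). Since $g$ is arbitrary,
$$\big((\Delta+\Gamma\mathcal T(\bar Q))\otimes I_n\big)\,\mathbb EH^{\rho\rho}=I+O(1/n).$$
Taking normalized traces of the blocks gives $\mathcal F(\bar V)=I+O(1/n)$, with $\mathcal F$ as in Appendix B.

The matrix $\bar V$ is bounded and lower triangular, and its diagonal is positive by (36). The derivative of $\mathcal F_{aa}$ in its argument $v$ is either $1$ or $\frac1n\operatorname{tr}[\Sigma_{aa}(I+v\Sigma_{aa})^{-2}]$. In the second case $p_{k(a)}>n$, so the derivative is bounded below for bounded $v\ge0$. Hence $\bar V_{aa}=v_a+O(1/n)$.

By the resolvent identity, $Q(\cdot)$ and $\mathcal F$ are Lipschitz on bounded sets of lower triangular matrices with diagonal entries at least $\epsilon^2/2$. We now induct on $a-b$. In $\mathcal F_{ab}(\bar V)$, replace the entries nearer the diagonal by those of $V$, at a cost of $O(1/n)$. Equation (27) then gives
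$$\frac{1-\chi_{ab}}{v_a}(\bar V_{ab}-V_{ab})=O(1/n).$$
By (26), we conclude that $\bar V=V+O(1/n)$ and $\bar Q=Q+O(1/n)$. We may therefore use $V$ and $Q$ in (38).

*4) The mean.* Return to $f=g=0$ and the original $x_0$. Since $F_a^\top x_0=\Omega_a^\top\Sigma e$, equations (6), (10) and (35) give the exact identity
$$(Q^{-1}\tilde u)_a=F_a^\top\Big(Z^\top\rho_a-\sum_bV_{ab}x_b\Big). \tag{40}$$
By (38) with deterministic $\xi$, the right side has mean $O(1/n)$. Hence $\|\mathbb E\tilde u\|=O(1/n)$.

*5) The second moment.* Define the symmetric matrices $\hat R_{ab}=\mathbb E[\rho_a^\top\rho_b]$ and $\hat X_{ab}=\mathbb E[x_a^\top x_b]$. For a deterministic $N_0$ with $\|N_0\|\le1$, put $\xi^{(a)}=F_a(Q^\top N_0\tilde u)_a$. By (40),
$$\tilde u^\top N_0\tilde u=\sum_a\Big(Z^\top\rho_a-\sum_bV_{ab}x_b\Big)^\top\xi^{(a)} .$$
Apply (38) to each $\xi^{(a)}$. The terms containing $x_b$ cancel, leaving
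$$\begin{aligned}
\mathbb E[\tilde u^\top N_0\tilde u]&=\frac1n\sum_{a,b}\hat R_{ab}\operatorname{tr}\big((Q^\top N_0Q)_{ab}\Sigma_{ba}\big)+O(1/n)\\
&=\tfrac1n\operatorname{tr}\big(N_0Q\mathcal S(\hat R)Q^\top\big)+O(1/n).
\end{aligned}$$
By duality of the spectral and nuclear norms,
$$\big\|\mathbb E[\tilde u\tilde u^\top]-\tfrac1nQ\mathcal S(\hat R)Q^\top\big\|_*=O(1/n). \tag{41}$$

It remains to identify $\hat R$. Apply (38) with $\xi=x_b$ and use $Zx_b=\delta_b\rho_b$. This gives
$$\hat R(\Delta+\Gamma\mathcal T(Q))^\top=V\hat X+O(1/n).$$
By (6), $\hat R=V\hat XV^\top+O(1/n)$. Moreover,
$$x_a=\begin{pmatrix}\Sigma^{1/2}D_ae\\\eta_a\sigma\end{pmatrix}-\sum_b\Gamma_{ab}F_b\tilde u_b .$$
Step 4 and (41) therefore give
$$\hat X=X+\Gamma\,\mathcal T(Q\mathcal S(\hat R)Q^\top)\,\Gamma^\top+O(1/n),$$
where $X$ is as in (11) with $C=ee^\top$.

Thus $\hat R$ satisfies (7) up to $O(1/n)$. Both $\mathcal R$ and $V^{-1}=\Delta+\Gamma\mathcal T(Q)$ are bounded, so $\hat R=\mathcal R(X)+O(1/n)$. Substituting this in (41) completes the proof. $\square$
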